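# Exact Local Strength Ratings of Heterogeneous Converters in Inductive Networks Characterized by Monotone Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-strength studies replace each converter by one number, the strength that it supplies or consumes. A rotated passivity index was recently shown to be a safe choice of this number. This paper determines all safe choices. We consider finitely many device types with given 2×2 admittances, mixed in arbitrary proportions on arbitrary inductive networks with an infinite bus. At a given frequency, a set of ratings is valid on all such networks if and only if, up to an arbitrarily small loss, the ratings are bounded by passivity indices taken through one common homogeneous monotone map. For open-loop stable devices, this yields a necessary and sufficient decentralized condition for stability on every network above a given generalized short-circuit ratio (gSCR), and an exact worst-case condition on the grid-forming share. A second-order cone program, whose size does not depend on the network, tests a rating up to a prescribed admittance error. An example with four constant matrices shows that linear multipliers, Davis–Wielandt shells and test networks of bounded size all fail to give the exact answer.

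## I. Introduction

The small-signal stability of converter-dominated power systems is often managed as a budget of grid strength. The network and the grid-forming (GFM) devices supply strength, and the grid-following (GFL) converters consume it. For identical converters the budget is exact: the system decouples into single-converter problems, and the generalized short-circuit ratio (gSCR) is compared with a critical value [2]. If GFM devices are approximated by ideal sources behind reactances, the same budget gives the required GFM capacity [3].

Luo *et al.* [1] removed the ideal-source approximation. Using Davis–Wielandt (DW) shells, they showed that a GFM device can be entered into the Kron reduction as a shunt susceptance equal to its rotated passivity index. The result is a lower bound on the strength seen by the GFL converters. Their work raises a basic question: *which numbers can be assigned to heterogeneous devices so that this accounting is correct on every network?*

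Existing decentralized certificates answer the question from one side. They use gains and phases [4], DW shells [5], [6], quadratic constraints [7], [8], linear matrix multipliers [9], [10], or Gershgorin discs [11]. All of them are sufficient conditions, and in [10] the remaining conservatism is estimated by Monte Carlo search. Peng and Liu [12] define the best certificate for given information as a worst case over all compatible systems, and show that several common descriptions lose information. For scalar devices, convex hulls of Nyquist plots are the classical tool [13]. For heterogeneous 2×2 devices, we know of no local condition that is necessary and sufficient for stability on all networks of a given strength.

This paper provides such a condition. We use the inductive network model of [1] with finitely many device types. Exactness always refers to the worst case over topologies, capacities and device mixes. The results are as follows.

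- At each frequency, the valid ratings are, up to an arbitrarily small loss, exactly those bounded by passivity indices with a common monotone multiplier (Theorem IV.1). Otherwise a finite network of the unperturbed devices, together with a calibrating load, violates the rating.
- For open-loop stable devices, this gives the exact heterogeneous critical gSCR and an exact condition on the GFM share. A fixed margin above the threshold also guarantees gain and damping bounds that do not depend on the network size (Theorem IV.3 and Corollary IV.4).
- We identify which ratings can be obtained from DW shells and which from linear multipliers (Proposition IV.5). We also give a finite convex test with a prescribed error (Theorem IV.6).
- For four constant admittances, the exact stability threshold can be transcendental, and no bound on the size of the test networks suffices (Theorem V.1).

Several ingredients have precedents. The positivity of Laplacians against repeated monotone maps is known from Zames–Falb theory [14], [15]. There the nonlinearity is the uncertainty and the matrix is the multiplier, whereas here the roles are exchanged. Our finite duality step resembles the duality between cable webs and expansive displacements [16]. The need for non-quadratic certificates and the failure of algebraic tests parallel results on switched systems [17], [18].

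Section II gives the model and defines ratings. Section III introduces monotone multipliers. Section IV proves the characterization and its consequences. Section V solves the example, and Section VI concludes.

## II. System Modeling and Strength Ratings

### A. Modeling of Devices and Networks

We write $|u|$ for the Euclidean norm and $\langle p,u\rangle=\Re(p^*u)$. We also write $\mathcal H(A)=(A+A^*)/2$ and $\mathcal K(A)=(A-A^*)/(2j)$. The standard basis of $\mathbb C^2$ is $e_1,e_2$.

There are $m$ device types. Type $i$ has the rescaled admittance $Y_i(s)\in\mathcal{RH}_\infty^{2\times2}$ per unit capacity. This is the matrix $\widetilde Y_{\mathrm{CBR},i}$ of [1], which has absorbed the line dynamics.

A *system* has finitely many buses, joined to each other and to an infinite bus by inductive lines. Bus $k$ has capacity $S_k>0$, of which type $i$ holds the share $w_{ki}\ge0$, with $\sum_iw_{ki}=1$. Let $Q_{\rm red}$ be the Kron-reduced grounded Laplacian and let $S=\operatorname{diag}(S_k)$. Define

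$$
Q=S^{-1/2}Q_{\rm red}S^{-1/2},\qquad T(s)=Q\otimes I_2+\operatorname{diag}_k\Big(\sum_iw_{ki}Y_i(s)\Big). \tag{1}
$$

The gSCR is $\lambda_{\min}(Q)$. The system is *stable* if $T^{-1}\in\mathcal{RH}_\infty$.

A *Stieltjes matrix* is a real symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative and its Schur complements are Stieltjes [19]. Every $Q$ in (1) is Stieltjes. Conversely, if $P$ is Stieltjes, then

$$
v=P^{-1}\mathbf 1>0,\qquad L=\operatorname{diag}(v)\,P\operatorname{diag}(v) \tag{2}
$$

defines a matrix $L$ with positive row sums, which is a grounded Laplacian. Taking $S_k=v_k^2$ shows that every Stieltjes matrix occurs as $Q$.

**Remark II.1.** The admittances are given data in the global frame, and no power-flow equation links them to $Q$. A device at another operating point or static angle counts as another type. Since each system uses finitely many types, an infinite family is covered by applying the results to its finite subfamilies.

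### B. Strength Ratings and Their Reformulation

A *rating* is a vector $\gamma\in\mathbb R^m$. A positive $\gamma_i$ is strength supplied per unit capacity, and a negative one is strength consumed. To fix the unit, we add a *reference load* as type $0$, with $Y_0=-I_2$ and $\gamma_0=-1$. It removes exactly one unit of strength. For a system, put $\Gamma=\operatorname{diag}_k(\sum_iw_{ki}\gamma_i)$.

The rating is **valid** at $\omega\in[0,\infty]$ if every system built from the types $0,\dots,m$ satisfies

$$
Q+\Gamma\succ0\quad\Longrightarrow\quad\det T(j\omega)\ne0. \tag{3}
$$

In these terms, the strength bound of [1] expresses that $\gamma_i=\lambda_{\min}(\mathcal H(Y_i(j\omega)))$ is valid.

A *mode* of matrices $A_1,\dots,A_m$ consists of a Stieltjes matrix $P$, weights $\sigma_{ki}\ge0$, and vectors $u_k\in\mathbb C^2$, not all zero, such that

$$
\sum_lP_{kl}u_l+\sum_i\sigma_{ki}A_iu_k=0\quad\text{for every bus }k. \tag{4}
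$$

A mode of a set of matrices is a mode of finitely many of its elements.

**Lemma II.2 (Ratings and Modes).** *The rating $\gamma$ is valid at $\omega$ if and only if the matrices $A_i=Y_i(j\omega)-\gamma_iI$ have no mode. If all $\gamma_i\le0$ and a mode exists, then (3) fails for a system without the reference load.*

*Proof.* A system that violates (3) gives a mode with $P=Q+\Gamma$, because $Y_0-\gamma_0I=0$.

Conversely, take a mode and put $\sigma_k=\sum_i\sigma_{ki}$. Since $P$ is nonsingular, some bus has $\sigma_ku_k\neq0$. Eliminate the buses with $\sigma_k=0$ by Kron reduction. Then replace $u_k$ by $\sqrt{\sigma_k}\,u_k$ and $P_{kl}$ by $P_{kl}/\sqrt{\sigma_k\sigma_l}$. The weights become shares $w_{ki}=\sigma_{ki}/\sigma_k$.

If $\gamma\le0$, then $Q=P-\Gamma$ is Stieltjes and violates (3). In general, first multiply $P$ and the shares by $t\in(0,1)$, and give the share $1-t$ to the reference load. For small $t$ the new $\Gamma$ is nonpositive, and the same construction applies. ∎

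## III. Decentralized Conditions Based on Monotone Multipliers

### A. Monotone Multipliers and Their Indices

A map $\varphi$, defined on a union of complex lines through the origin of $\mathbb C^2$, is *homogeneous* and *monotone* if

$$
\varphi(zu)=z\varphi(u)\quad(z\in\mathbb C),\qquad\langle\varphi(u)-\varphi(v),u-v\rangle\ge0 .
$$

We write $F(u)=\langle\varphi(u),u\rangle\ge0$. A **multiplier** is such a map $\varphi:\mathbb C^2\to\mathbb C^2$ with $F(u)>0$ for $u\ne0$. It is *regular* if it is Lipschitz and $\langle\varphi(u)-\varphi(v),u-v\rangle\ge c|u-v|^2$ for some $c>0$. Its **passivity index** is

$$
\nu^\varphi(Y)=\inf_{u\ne0}\frac{\langle\varphi(u),Yu\rangle}{\langle\varphi(u),u\rangle}. \tag{5}
$$

Several known indices are special cases.

- The identity map gives the index of [1].
- The map $(1+jt)u$, with $t$ real, gives the phase-rotated index $\lambda_{\min}(\mathcal H(Y)+t\mathcal K(Y))$.
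- Linear maps $Mu$ with $\mathcal H(M)\succ0$ give matrix multipliers of the kind used in [9], [10].
- The map $\|u\|_1(\operatorname{sgn}u_1,\operatorname{sgn}u_2)$ gives $\min\{\Re Y_{11}-|Y_{21}|,\ \Re Y_{22}-|Y_{12}|\}$, a Gershgorin bound like those of [11].

Adding a skew-Hermitian linear map to $\varphi$ changes neither monotonicity nor $F$. The next lemma shows that this is the only way a normalized map can be large.

**Lemma III.1 (Basic Bounds).** *Let $\varphi$ be homogeneous and monotone on a union $\Lambda$ of complex lines containing $e_1,e_2$, with $F(e_1)+F(e_2)=1$.*

1. *For $u,v\in\Lambda$,*
$$|v^*\varphi(u)+\varphi(v)^*u|\le2\sqrt{F(u)F(v)}. \tag{6}$$
2. *There is a skew-Hermitian $K$ with $|\varphi(u)-Ku|\le11|u|$ on $\Lambda$.*
3. *If $\Lambda=\mathbb C^2$, then either $F(u)\ge c|u|^2$ for some $c>0$, or $\varphi$ is linear and $F$ vanishes exactly on one complex line.*

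*Proof.* 1) Monotonicity at $u$ and $zv$ gives

$$F(u)+|z|^2F(v)\ge\Re\big[\bar z\,(v^*\varphi(u)+\varphi(v)^*u)\big]$$

for all $z\in\mathbb C$. This implies (6).

2) Define $M$ by $Me_r=\varphi(e_r)$, and put $K=M-\mathcal H(M)$ and $\psi=\varphi-K$. By (6), $\mathcal H(M)$ is positive semidefinite with trace one, so $|\psi(e_r)|\le1$. For a unit vector $u$, applying (6) to $\psi$ gives $|e_r^*\psi(u)|\le1+2\sqrt{|\psi(u)|}$. Hence $|\psi(u)|\le\sqrt2\,(1+2\sqrt{|\psi(u)|})$, and so $|\psi(u)|\le11$.

3) Monotonicity at $x$ and $-y$ gives $\langle\varphi(x)+\varphi(y),x+y\rangle\ge0$. Combining this with (6) for the pairs $(x+y,x)$ and $(x+y,y)$ yields

$$\sqrt{F(x+y)}\le2\sqrt{F(x)}+2\sqrt{F(y)}.$$

Also $F(u)\le11|u|^2$. Therefore, if $F$ has infimum zero on the unit sphere, it vanishes at a limit point $e$ of a minimizing sequence.

Complete $e$ to an orthonormal basis $e,f$, and construct $\psi$ as in 2) with this basis. Then $\psi(e)=0$ and $\psi(f)=cf$ with $c\ge0$. By (6), $e^*\psi(u)=0$, so $\psi(u)=g(u)f$ for a scalar function $g$. Monotonicity at $u$ and $zf$ gives

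$$\Re\big[\overline{(g(u)-cz)}\,(f^*u-z)\big]\ge0 .$$

Taking $z=f^*u+t\,(g(u)-cf^*u)$ with small $t>0$ forces $g(u)=cf^*u$. Thus $\varphi$ is linear, and the normalization gives $c>0$. ∎

In particular, the index (5) is finite for every multiplier.

### B. Multipliers and Networks

**Lemma III.2 (Positivity of the Network).** *If $P$ is Stieltjes and $\varphi$ is a multiplier, then*

$$
\sum_{k,l}P_{kl}\langle\varphi(u_k),u_l\rangle\ge\lambda_{\min}(P)\sum_kF(u_k). \tag{7}
$$

*Proof.* For a grounded Laplacian $L$ and any monotone $\varphi$ with $\varphi(0)=0$,

$$
\sum_{k,l}L_{kl}\langle\varphi(x_k),x_l\rangle=\sum_{k<l}|L_{kl}|\,\langle\varphi(x_k)-\varphi(x_l),x_k-x_l\rangle+\sum_k(L\mathbf 1)_k\langle\varphi(x_k),x_k\rangle\ge0. \tag{8}
$$

For $\lambda<\lambda_{\min}(P)$, apply (2) to $P-\lambda I$ and put $x_k=u_k/v_k$. By homogeneity, the left side of (8) equals $\sum_{k,l}(P-\lambda I)_{kl}\langle\varphi(u_k),u_l\rangle$. Now let $\lambda\uparrow\lambda_{\min}(P)$. ∎

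The next lemma is a converse on finitely many directions.

**Lemma III.3 (Finite Alternative).** *Let $\mathbb K=\mathbb C$ or $\mathbb K=[0,\infty)$. Let $u_1,\dots,u_N$ be unit vectors, none a $\mathbb K$-multiple of another. Let $\mathcal A$ be a compact set of matrices and let $\eta>0$. Then at least one of the following holds.*

1. *There are $p_1,\dots,p_N\in\mathbb C^2$ such that, for all $k,l$, all $z,z'\in\mathbb K$ and all $A\in\mathcal A$,*
$$
\langle zp_k-z'p_l,\,zu_k-z'u_l\rangle\ge0,\qquad\langle p_k,u_k\rangle>0,\qquad\langle p_k,(A+\eta I)u_k\rangle>0. \tag{9}
$$
2. *The set $\mathcal A$ has a mode, on at most $N$ buses if $\mathbb K=[0,\infty)$.*

*Proof.* Restrict the first expression in (9) to $k\ne l$ and $|z|^2+|z'|^2=1$. The three families then form a compact set of real-linear functionals of $(p_k)$. If they can all be made positive, 1) holds. Otherwise, by separation, a finite convex combination of them is zero. Collecting the coefficient of each $p_k$ gives

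$$
\sum_lG_{kl}u_l+\sum_A\sigma_{kA}Au_k=0,\qquad G=G_0+\operatorname{diag}(g_k),
$$

where $\sigma_{kA}\ge0$ and $g_k\geq 0$. The matrix $G_0$ is a nonnegative combination of blocks

$$\begin{bmatrix}|z|^2&-\bar zz'\\-z\bar z'&|z'|^2\end{bmatrix}$$

placed on pairs of indices. We have $g_k>0$ whenever a functional of the second or third family is used at $k$. The first family is strictly positive at $p_k=u_k$, so it cannot cancel on its own. Hence some $g_k>0$.

Keep only a connected component of the graph of $G$ that contains such an index. Let $\widehat G$ have the diagonal of $G$ and the off-diagonal entries $-|G_{kl}|$. The form of the blocks gives $x^\top\widehat Gx\ge\sum_kg_kx_k^2$ for $x\ge0$. By the Perron–Frobenius theorem, the smallest eigenvalue of $\widehat G$ has an eigenvector $v>0$. Hence $\widehat G\succ0$ and $\widehat Gv>0$. If $\mathbb K=[0,\infty)$, then $G=\widehat G$ and we have a mode.

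If $\mathbb K=\mathbb C$, we remove the phases of $G$ by replicating the buses. Let $\zeta=e^{2\pi j/q}$ with $q\ge3$. For $k<l$, use two adjacent roots of unity to write

$$
-G_{kl}=\sum_{r\in\mathbb Z_q}c_{kl}(r)\zeta^r,\qquad c_{kl}(r)\ge0,\qquad\sum_rc_{kl}(r)\le\frac{|G_{kl}|}{\cos(\pi/q)},
$$

and put $c_{lk}(r)=c_{kl}(-r)$. Define a real symmetric matrix $P$ on the buses $(k,r)$. Its diagonal entries are $G_{kk}$, its entry between $(k,r)$ and $(l,r')$ is $-c_{kl}(r'-r)$ for $k\ne l$, and its other entries are zero.

For large $q$, $P$ maps the positive vector with entries $v_k$ to a positive vector. It is then diagonally dominant after scaling, and hence Stieltjes. The voltages $\zeta^ru_k$, with the weights $\sigma_{kA}$, satisfy (4). ∎

## IV. Exact Strength Ratings and Their Impact on Stability

### A. Characterization of All Valid Ratings

**Theorem IV.1 (From Valid Ratings to Multipliers).** *For the finite set of types and the networks of Section II, a rating $\gamma$ is valid at $\omega$ if and only if, for every $\varepsilon>0$, there is a multiplier $\varphi$ with*

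$$
\nu^\varphi(Y_i(j\omega))\ge\gamma_i-\varepsilon,\qquad i=1,\dots,m. \tag{10}
$$

*The multiplier can be chosen regular.*

*Proof.* Put $A_i=Y_i(j\omega)-\gamma_iI$. Suppose that (10) can be met for every $\varepsilon$ and that a mode exists. Pair (4) with $\varphi(u_k)$, sum over $k$ and use (7). This gives

$$0\ge\sum_k\Big(\lambda_{\min}(P)-\varepsilon\sum_i\sigma_{ki}\Big)F(u_k),$$

which is false for small $\varepsilon$. By Lemma II.2, the rating is valid.

Conversely, suppose that there is no mode. Fix $\varepsilon>0$ and put $B_i=A_i+\varepsilon I$. We construct a regular multiplier with $\langle\varphi(u),B_iu\rangle>0$ for all $u\ne0$ and all $i$. The maps supplied by Lemma III.3 may have unbounded skew parts, and their limit may be degenerate or discontinuous. The four steps deal with these problems.

*Step 1: Reduction to critical subspaces.* Consider the convex cone

$$
\mathcal X=\Big\{(X_1,\dots,X_m):\ X_i\succeq0,\ \sum_iA_iX_i\text{ is Hermitian}\Big\}.
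$$

Choose $\bar X\in\mathcal X$ with the largest total rank, and let $V_i$ be the range of $\bar X_i$. For every $X\in\mathcal X$ we have $X+\bar X\in\mathcal X$, so the range of $X_i$ lies in $V_i$.

For a skew-Hermitian $K$, define

$$q_i^K(u)=\langle Ku,A_iu\rangle=\langle Ku,B_iu\rangle=\Re\operatorname{tr}(K^*A_iuu^*).$$

A tuple of positive semidefinite matrices belongs to $\mathcal X$ exactly when $\sum_i\Re\operatorname{tr}(K^*A_iX_i)=0$ for all such $K$.

We claim that it suffices to find a regular multiplier $\psi$ with

$$
\langle\psi(u),B_iu\rangle>0\quad\text{for }u\in V_i\setminus\{0\},\ i=1,\dots,m. \tag{11}
$$

Indeed, consider the functions $(i,u)\mapsto\langle\psi(u),B_iu\rangle+q_i^K(u)$ on $m$ copies of the unit sphere. As $K$ varies, they form an affine space of continuous functions. Suppose that none is strictly positive. The Hahn–Banach and Riesz theorems then give a probability measure $(\mu_i)$ against which all of them have nonpositive integral.

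The term linear in $K$ must integrate to zero, so the matrices $X_i=\int uu^*d\mu_i$ form an element of $\mathcal X$. Thus $\mu_i$ is supported in $V_i$, and (11) makes the integral positive. This is a contradiction. Hence some $\psi+K$ is the required regular multiplier.

*Step 2: A limit map.* Choose finite sets $\mathcal G_i\subset V_i$ such that $\bar X_i=\sum_{x\in\mathcal G_i}xx^*$ and the matrices $xx^*$ span the Hermitian matrices with range in $V_i$. This is immediate if $\dim V_i\le1$. If $\dim V_i=2$, apply $(\bar X_i/3)^{1/2}$ to the six vectors $e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$ and $(e_1\pm je_2)/\sqrt2$.

Let $\Lambda$ be a finite union of complex lines containing $e_1,e_2$ and all $\mathcal G_i$, and let $0<\eta\le1$. Lemma III.3 with $\mathbb K=\mathbb C$ gives a homogeneous monotone map $zu_k\mapsto zp_k$ on $\Lambda$. Normalize it so that $F(e_1)+F(e_2)=1$. By Lemma III.1, it equals $\psi_0+K$ with $|\psi_0(u)|\le11|u|$.

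By (9), the numbers $q_i^K(x)$, $x\in\mathcal G_i$, are bounded below independently of $\Lambda$ and $\eta$. Their total is zero because $\bar X\in\mathcal X$. They are therefore uniformly bounded.

The linear map from $K$ to these numbers has a linear right inverse on its range. So there is a uniformly bounded skew-Hermitian $K'$ that gives the same numbers. By the spanning property, $q_i^{K'}=q_i^K$ on $V_i$. The map $\varphi=\psi_0+K'$ is thus homogeneous and monotone on $\Lambda$, and

$$
|\varphi(u)|\le C|u|,\qquad F(e_1)+F(e_2)=1,\qquad\langle\varphi(u),(A_i+\eta I)u\rangle\ge0\ \text{ on }\Lambda\cap V_i,
$$

with $C$ independent of $\Lambda$ and $\eta$. Extend it by zero outside $\Lambda$.

By Tychonoff's theorem, the maps with $|\varphi(u)|\le C|u|$ form a compact set under pointwise convergence. For each $(\Lambda,\eta)$, the properties just listed define a nonempty closed subset. These subsets shrink as $\Lambda$ grows and $\eta$ decreases, so they have a common element. We obtain a normalized homogeneous monotone map $\varphi$ on $\mathbb C^2$ with

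$$
\langle\varphi(u),B_iu\rangle\ge\varepsilon F(u)\quad\text{on }V_i. \tag{12}
$$

Lemma III.1 leaves two cases.

*Step 3: The degenerate case.* Suppose that $\varphi$ is linear and that $F$ vanishes exactly on $\mathbb Ce$, with $|e|=1$. Lemma III.3 with $N=1$ gives $p$ with $\langle p,e\rangle>0$ and $\langle p,B_ie\rangle>0$ for all $i$. Write $p=\beta e+p_\perp$ with $e^*p_\perp=0$, and set

$$M=\beta ee^*+p_\perp e^*-ep_\perp^*+(I-ee^*).$$

Then $Me=p$ and $\mathcal H(M)\succ0$. On the unit sphere, $\langle Mu,B_iu\rangle$ is positive near $\mathbb Ce$, and $F$ is bounded away from zero elsewhere. By (12), the regular multiplier $\psi=M+t\varphi$ satisfies (11) for large $t$.

*Step 4: Regularization.* Suppose that $F(u)\ge c|u|^2$. Replace $\varphi(u)$ by $\varphi(u)+\kappa u$, and enlarge $C$ accordingly. For small $\kappa>0$, we then have $\langle\varphi(u),B_iu\rangle\ge\kappa|u|^2$ on $V_i$. Define

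$$\Phi=\{(u,p):\ \langle p-\varphi(v),u-v\rangle\ge0\text{ for all }v\}.$$

For $(u,p)\in\Phi$, any $y$ and any $t>0$,

$$
\langle p,y\rangle\ge\langle\varphi(u-ty),y\rangle. \tag{13}
$$

Take $y=-p$, and then $y=B_iu$, and let $t\downarrow0$. This gives

$$
|p|\le C|u|,\qquad\langle p,B_iu\rangle\ge\kappa|u|^2\ \text{ whenever }V_i=\mathbb C^2. \tag{14}
$$

For two elements $(u,p)$ and $(u',p')$ of $\Phi$, put $y=u-u'$. Apply (13) to the first with $y$ and to the second with $-y$. For $t<1/2$,

$$\langle p-p',y\rangle\ge\langle\varphi(u-ty)-\varphi(u'+ty),y\rangle\ge\kappa(1-2t)|y|^2 .$$

So $\Phi$ is strongly monotone with constant $\kappa$. It contains every monotone extension of $\varphi$, and is therefore maximal monotone. It is also invariant under multiplication by complex scalars. By Minty's theorem [20, Ch. 12], $R_h=(\mathrm{id}+h\Phi)^{-1}$ is an everywhere defined nonexpansive map for each $h>0$.

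Inequality (14) does not cover the one-dimensional $V_i$, so the smoothing must leave $\varphi$ unchanged on them. Let unit vectors $x_r$ span these finitely many distinct lines. Let $\rho_r$ be smooth functions on the complex projective line, equal to one at line $r$ and to zero at the others. Put

$$b(u)=\sum_r\rho_r(u)\,\varphi(x_r)\,x_r^*u,\qquad b(0)=0.$$

This map is homogeneous, has a Lipschitz constant $\ell$, and agrees with $\varphi$ on those lines. Define $\psi$ by

$$
\psi(x)=p\quad\text{when}\quad x=u+h\,(p-b(u)),\quad(u,p)\in\Phi. \tag{15}
$$

The relation in (15) is equivalent to $u=R_h(x+hb(u))$ and $p=b(u)+(x-u)/h$. For $h\ell<1$, the contraction principle gives a unique solution, Lipschitz in $x$. So $\psi$ is well defined, Lipschitz and homogeneous.

For increments between two solutions,

$$
\langle\Delta p,\Delta x\rangle\ge\Big(\kappa-\frac{h\ell^2}2\Big)|\Delta u|^2+\frac h2|\Delta p|^2,\qquad|\Delta x|\le(1+h\ell)|\Delta u|+h|\Delta p|.
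$$

Hence $\psi$ is regular for small $h$. On each one-dimensional $V_i$, (15) gives $\psi=\varphi$. If $V_i=\mathbb C^2$, then $|x-u|\le h(C+\ell)|u|$ and (14) give

$$\langle\psi(x),B_ix\rangle\ge\big(\kappa-hC(C+\ell)\|B_i\|\big)|u|^2,$$

which is positive for small $h$ and $x\ne0$. This proves (11). ∎

Theorem IV.1 states what a GFM device is worth. Suppose that the other types have ratings $\gamma_i$. A rating for a further device $Y$ is jointly valid with them exactly when it does not exceed

$$
\lim_{\varepsilon\downarrow0}\ \sup\big\{\nu^\varphi(Y(j\omega)):\ \nu^\varphi(Y_i(j\omega))\ge\gamma_i-\varepsilon\text{ for all }i\big\}.
$$

The other devices matter only through the multipliers that they admit. Once $\varphi$ is agreed on, each device can be rated from its own frequency scan.

### B. Stability Certificates and the Critical gSCR

**Corollary IV.2 (Certificate for a Given Network).** *A system (1) is stable if, for each $\omega\in[0,\infty]$, there is a multiplier $\varphi$ such that $Q+\Gamma\succ0$ with $\gamma_i=\nu^\varphi(Y_i(j\omega))$.*

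*Proof.* For $\tau\in(0,1]$ we have $Q/\tau+\Gamma\succ0$. By Theorem IV.1, multiplying all admittances by $\tau\in[0,1]$ never makes $\det T$ vanish on the extended imaginary axis. By the argument principle, the number of its right half-plane zeros does not depend on $\tau$. At $\tau=0$ there are none. ∎

No continuity of $\varphi$ in $\omega$ is needed. To compare with [1], partition $Q$ into blocks $Q_A,Q_B,Q_C,Q_D$ according to the GFL and GFM buses, and let $\Gamma_D$ be the GFM part of $\Gamma$. The condition holds if $Q_D+\Gamma_D\succ0$ and every GFL index exceeds

$$-\lambda_{\min}\big[Q_A-Q_B(Q_D+\Gamma_D)^{-1}Q_C\big].$$

For $\varphi=\mathrm{id}$, this is the $x$–$z$ graph certificate of [1].

We now assign to each type a constant demand $d_i\ge0$, and put $D=\operatorname{diag}_k(\sum_iw_{ki}d_i)$. The reference load plays no role in the next result.

**Theorem IV.3 (Exact Decentralized Stability Condition).** *For $Y_1,\dots,Y_m\in\mathcal{RH}_\infty^{2\times2}$ and $d_i\geq0$, the following statements about systems built from these types are equivalent.*

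1. *Every system with $Q\succ D$ is stable.*
2. *For every $\omega\in[0,\infty]$ and $\varepsilon>0$, some multiplier satisfies $\nu^\varphi(Y_i(j\omega))\ge-d_i-\varepsilon$ for all $i$.*
3. *For every $\varepsilon>0$ there are $C,\rho>0$ such that every system with $Q\succeq D+\varepsilon I$ satisfies $\|T(s)^{-1}\|\le C$ for $\Re s\ge-\rho$.*

*In particular, the smallest $d\ge0$ such that every system with $\mathrm{gSCR}>d$ is stable is*

$$
\mathrm{CgSCR}=\max\Big\{0,\ \sup_{\omega\in[0,\infty]}\ \inf_\varphi\ \max_i\big[-\nu^\varphi(Y_i(j\omega))\big]\Big\}. \tag{16}
$$

*Proof.* Assume 1). By the last assertion of Lemma II.2, the rating $\gamma_i=-d_i$ is valid at every frequency. Theorem IV.1 gives 2).

Assume 2), and fix $\varepsilon$ and $\omega$. Theorem IV.1 supplies a regular multiplier with loss $\varepsilon/2$. Scale it so that $|\varphi(u)|\le|u|$, and let $F(u)\ge c|u|^2$. For $Q\succeq D+\varepsilon I$, inequality (7) with $P=Q-D$ gives

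$$\sum_k\langle\varphi(u_k),(T(j\omega)u)_k\rangle\ge\frac{\varepsilon c}2\sum_k|u_k|^2 .$$

So the smallest singular value of $T(j\omega)$ is at least $\varepsilon c/2$ for all these systems.

Every system satisfies $\|T(s)-T(s')\|\le\max_i\|Y_i(s)-Y_i(s')\|$. Compactness of $[0,\infty]$ therefore gives one positive lower bound on the whole imaginary axis. The class of systems is preserved by $Q\mapsto Q/\tau$, so the homotopy in Corollary IV.2 proves stability. The maximum principle extends the bound on $T^{-1}$ to the right half-plane. Uniform continuity of the $Y_i$ near the axis extends it, with a larger constant, to $\Re s\ge-\rho$. This proves 3).

Finally, 3) implies 1), since $Q\succ D$ gives $Q\succeq D+\varepsilon I$ for some $\varepsilon$. Taking all $d_i$ equal gives (16). ∎

Statement 3) shows that, with a fixed strength margin, the damping cannot deteriorate to zero as the network grows. Theorem IV.3 also settles the worst-case form of the sizing question in [3], without the ideal-source approximation.

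**Corollary IV.4 (Exact GFM Share).** *Take finitely many GFL types $Y_a^{\rm GFL}$ and GFM types $Y_b^{\rm GFM}$ in $\mathcal{RH}_\infty^{2\times2}$, and let $d,\kappa\ge0$. Consider all systems in which bus $k$ carries any GFL mix of capacity $S_k^{\rm GFL}\ge0$ and any GFM mix of capacity at least $\kappa S_k^{\rm GFL}$, and in which $Q_{\rm red}\succ d\operatorname{diag}(S_k^{\rm GFL})$. They are all stable if and only if, for every $\omega\in[0,\infty]$ and $\varepsilon>0$, some multiplier satisfies*

$$
\nu^\varphi\big(Y_a^{\rm GFL}(j\omega)+\kappa Y_b^{\rm GFM}(j\omega)\big)\ge-d-\varepsilon,\qquad\nu^\varphi\big(Y_b^{\rm GFM}(j\omega)\big)\ge-\varepsilon\qquad\text{for all }a,b.
$$

*Proof.* The admissible bus admittances are exactly the nonnegative combinations of the types $Y_a^{\rm GFL}+\kappa Y_b^{\rm GFM}$, with total weight $S_k^{\rm GFL}$, and of the types $Y_b^{\rm GFM}$. Apply Theorem IV.3 with demands $d$ and $0$, respectively. ∎

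### C. What DW Shells and Linear Multipliers Can Certify

DW shells are invariant under unitary similarity, so they do not record the orientation of a device. Linear multipliers do not use the signs of the entries of $Q$. The next result identifies the cost of each omission.

**Proposition IV.5 (Restricted Multipliers).** *Fix $\omega$ and a rating $\gamma$.*

1. *The rating stays valid when all matrices unitarily similar to $Y_i(j\omega)$ are admitted with rating $\gamma_i$ if and only if, for every $\varepsilon>0$, (10) holds with $\varphi(u)=(1+jt)u$ for some real $t$.*
2. *Implication (3) holds for all real symmetric $Q\succ0$, with no sign restriction, if and only if, for every $\varepsilon>0$, (10) holds with a linear multiplier.*

*Proof.* 1) The index of $(1+jt)u$ is unitarily invariant, which gives sufficiency.

For necessity, let $W$ be the convex hull of the numerical ranges of the $A_i$. Suppose that $W$ contains a negative number $-c=\sum_r\sigma_rx_r^*A_{i_r}x_r$, with unit vectors $x_r$. Choose unitary $U_r$ with $U_re_1=x_r$. Place $U_r^*A_{i_r}U_r$ and its conjugate by $\operatorname{diag}(1,-1)$ on one bus, each with weight $\sigma_r/2$. The off-diagonal entries cancel, so $P=c$ and $u=e_1$ form a mode.

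Validity therefore implies that $W+\varepsilon$ misses $(-\infty,0]$. Separation gives $\alpha\Re z+\beta\Im z>0$ on $W+\varepsilon$, with $\alpha\ge0$. By compactness we may take $\alpha>0$, and then $t=\beta/\alpha$ works.

2) For $\varphi(u)=Mu$, the left side of (7) is $u^*(P\otimes\mathcal H(M))u$. So (7) holds without sign restrictions, which gives sufficiency.

Suppose that no linear multiplier exists for some $\varepsilon$. Apply separation to the functionals $M\mapsto\langle Mu,u\rangle$ and $M\mapsto\langle Mu,(A_i+\varepsilon I)u\rangle$, with $|u|=1$. This gives a nonempty finite set of vectors $x_r\ne0$, with $y_r=-A_{i_r}x_r$, such that

$$Z=\sum_ry_rx_r^*\quad\text{is Hermitian and}\quad Z\succeq\varepsilon\sum_rx_rx_r^* .$$

If all $x_r$ are multiples of a unit vector $e$, then $Z=cee^*$ with $c>0$. The identity $ce+\sum_r|x_r|^2A_{i_r}e=0$ is then a one-bus mode.

Otherwise $Z\succ0$. Let $U$ and $V$ have the rows $x_r^\top$ and $y_r^\top$, so that $U^*V=Z^\top\succ0$. Let $\Pi$ be the orthogonal projector onto $\ker U^*$. Then $G=V(Z^\top)^{-1}V^*+\Pi$ is positive definite and $GU=V$. The real positive definite matrix

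$$P=\begin{bmatrix}\Re G&\Im G\\-\Im G&\Re G\end{bmatrix}$$

satisfies (4) with the voltages $(x_r)$ followed by $(jx_r)$. The construction in Lemma II.2 now gives a violation of (3) with a real symmetric $Q\succ0$. ∎

Thus a rating rule for complex matrices that reads only their DW shells cannot improve on the index of [1] by more than one common phase rotation. In particular, the vertical coordinate of the shell adds nothing to a rating.

### D. A Finite Convex Test

Scale the $A_i$ by a common positive factor so that $\|A_i\|\le1$. This does not affect the existence of modes. For $0<\delta\le1$, choose distinct unit vectors $u_1,\dots,u_N$ such that every unit vector of $\mathbb C^2$ is within $\delta^2/100$ of one of them. One can take $N=O(\delta^{-6})$. Consider the following second-order cone constraints on $p_1,\dots,p_N\in\mathbb C^2$, for all $i,k,l$:

$$
\begin{gathered}
\langle p_k,u_k\rangle\ge1,\qquad\langle p_k,A_iu_k\rangle\ge\delta|p_k|,\\
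\langle p_k,u_l\rangle+\langle p_l,u_k\rangle\le2\sqrt{\langle p_k,u_k\rangle\langle p_l,u_l\rangle}.
\end{gathered} \tag{17}
$$

**Theorem IV.6 (Certificate or Counterexample).** *If (17) is feasible, the rating is valid at $\omega$. If it is infeasible, there is a mode on at most $N$ buses in which each matrix is within $2\delta$ of one of the $A_i$.*

*Proof.* Apply Lemma III.3 with $\mathbb K=[0,\infty)$, $\eta=\delta$ and $\mathcal A=\{A_i+E:\|E\|\le2\delta\}$. If there is no mode on at most $N$ buses, then (9) is solvable. Taking $E=-\delta I-\delta p_ku_k^*/|p_k|$ and rescaling $(p_k)$ gives (17). This proves the second assertion.

Now let (17) hold. The pairs $(zu_k,zp_k)$, $z\ge0$, form a monotone set. Extend it to a maximal monotone set $\Phi$. The domain of a maximal monotone set contains the interior of its convex hull [20, Thm. 12.41], so here it is all of $\mathbb C^2$.

We claim that $\langle p,A_iu\rangle>0$ whenever $(u,p)\in\Phi$ and $u\ne0$. The argument uses only monotonicity against the pairs $(zu_k,zp_k)$, so we may scale to $|u|=1$. Put

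$$t=\delta/8,\qquad y=A_iu-\frac\delta2\frac p{|p|},$$

where the last term is omitted if $p=0$. Then $13/16\le|u-ty|\le19/16$. Choose $v=|u-ty|\,u_k$ nearest to $u-ty$. We obtain $u-v=t(y+r)$ with $|r|\le\delta/10$, and $|u-v|\le\delta/5$. Therefore

$$|y+r-A_iv|\le\frac\delta2+\frac\delta{10}+\frac\delta5<\delta|v| .$$

By (17), $\langle p_k,y+r\rangle>0$. Monotonicity gives $\langle p,y+r\rangle\ge|v|\langle p_k,y+r\rangle>0$. Hence $\langle p,A_iu\rangle>(\delta/2-\delta/10)|p|\ge0$, as claimed.

Select a map $\varphi$ from $\Phi$ with $\varphi(0)=0$. If a mode existed, the scaling (2) would turn it into a mode with a grounded Laplacian $L$ and voltages $x_k$. Pair its equations with $\varphi(x_k)$ and sum. The network term is nonnegative by (8). The device term is positive, because some bus with a device has $x_k\ne0$. This is a contradiction. ∎

## V. Illustrative Example

The following family can be solved in closed form. It is designed to separate the criteria and is not a model of a particular converter. For $a=\tan\chi$ with $0<\chi<\pi/2$, take the constant admittances

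$$
Y_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad Y_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad Y_3=\begin{bmatrix}0&0\\a&1\end{bmatrix},\quad Y_4=\begin{bmatrix}a^2&a\\a&1\end{bmatrix}. \tag{18}
$$

Let $\chi_*$ be the unique root of $e^{\pi-\chi}\cos\chi=1$ in $(0,\pi/2)$, and put $a_*=\tan\chi_*\approx5.64$.

**Theorem V.1 (A Transcendental Threshold).** *For the types (18), the following hold.*

1. *$\mathrm{CgSCR}=0$ if and only if $a\le a_*$.*
2. *For every $a>0$, the right side of (16) becomes positive if $\varphi$ is restricted to linear maps, or to subgradients of squared norms.*
3. *For every $a>0$, all one-bus systems are stable.*
4. *The number $a_*$ is transcendental. For every $N$ there is $a>a_*$ such that all systems with at most $N$ buses are stable, although some larger system is not.*

*Proof.* Put $\theta_1=\pi-\chi$, $c=(a,1)^\top$ and $e(\theta)=(\cos\theta,\sin\theta)^\top$. Then $Y_3=e_2c^\top$ and $Y_4=cc^\top$. The number $c^\top e(\theta)$ is positive on $[0,\theta_1)$ and negative on $(\theta_1,\pi]$.

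*Sufficiency in 1).* Let $a\le a_*$, so that $\kappa=-\ln(\cos\chi)/\theta_1$ lies in $(0,1]$. For $u=re(\theta)\in\mathbb R^2$ with $r\geq0$, define

$$
\varphi(u)=\begin{cases}e^{-2\kappa\theta}u,&0\le\theta\le\theta_1,\\(u_1,0)^\top,&\theta_1<\theta<\pi,\end{cases}\qquad\varphi(-u)=-\varphi(u).
$$

In the first sector, the symmetric part of the Jacobian in the polar frame is

$$e^{-2\kappa\theta}\begin{bmatrix}1&-\kappa\\-\kappa&1\end{bmatrix}\succeq0 .$$

In the second sector the Jacobian is $\operatorname{diag}(1,0)$. The map is continuous at $\theta=\pi$. At $\theta_1$, its radial component is continuous by the choice of $\kappa$, and its angular component jumps upward from $0$ to $r\sin\chi\cos\chi$. Hence $t\mapsto\langle\varphi(u+ty),y\rangle$ is nondecreasing on every line, and $\varphi$ is monotone.

Checking signs in the two sectors gives $F(u)>0$ for $u\neq0$ and $\langle\varphi(u),Y_iu\rangle\ge0$ for all four types. The proof of (7) applies to real vectors, so there is no real mode. The real or imaginary part of a complex mode would be a real mode. Thus $\mathrm{CgSCR}=0$.

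*Necessity in 1).* Let $\mathrm{CgSCR}=0$. For each $0<\varepsilon\le1$, Theorem IV.3 gives a multiplier with all four indices at least $-\varepsilon$. Write its real part on the real unit circle as

$$\Re\varphi(e(\theta))=f(\theta)^2e(\theta)+b(\theta)Y_1e(\theta).$$

The functions $f>0$ and $b$ are $\pi$-periodic. Normalize so that $\sup f=1$. With $f_h=f(\theta+h)$ and $b_h=b(\theta+h)$, inequality (6) gives

$$
(b_h-b)\sin h\ge(f_h-f)^2-(f^2+f_h^2)(1-\cos h). \tag{19}
$$

Thus $b_h-b\ge-2$ for $0<h\le\pi/2$, and the oscillation of $b$ is at most $4$. The inequality for $Y_2$ gives $b(\pi/4)\ge-3$ and $b(-\pi/4)\le3$, so $|b|\le7$. By (19), the functions $f$ are then equicontinuous.

Take a pointwise cluster point as $\varepsilon\downarrow0$, and call the resulting real map $\varphi$. It is monotone and satisfies (19), with $f$ continuous and $\sup f=1$. It also satisfies $\langle\varphi(u),Y_iu\rangle\ge0$ for all $i$.

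On $(\theta_1,\pi)$, the inequalities for $Y_2$ and $Y_3$ force the second component of $\varphi$ to vanish. There $\varphi(e(\theta))=(f^2/\cos\theta,0)^\top$. For two angles in this interval, (19) becomes

$$f(\theta)^2\frac{\cos\theta'}{\cos\theta}+f(\theta')^2\frac{\cos\theta}{\cos\theta'}\le2f(\theta)f(\theta').$$

This is possible only with equality in the arithmetic–geometric mean inequality. So $f/|\cos\theta|$ is constant on the interval, and

$$
f(\theta_1)=f(0)\cos\chi. \tag{20}
$$

The inequality for $Y_1$ gives $b\ge0$. The one for $Y_4$ gives $b\le f^2\tan(\theta_1-\theta)$ just below $\theta_1$. Hence $E=f^2+b$ satisfies $E\ge f^2$, and $E(\theta)\to f(\theta_1)^2$ as $\theta\uparrow\theta_1$. By (19),

$$
\begin{aligned}
E(\theta+h)-E(\theta)&\ge2f(f_h-f)+\frac{(f_h-f)^2}{\sin h}-(f^2+f_h^2)\tan\frac h2\\
&\ge-f^2\sin h-(f^2+f_h^2)\tan\frac h2\ \ge\ -2hE(\theta)-o(h),
\end{aligned}
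$$

uniformly in $\theta$. Iterating and letting $h\downarrow0$ shows that $e^{2\theta}E(\theta)$ is nondecreasing. Since $E$ is periodic and not identically zero, $f(\theta_1)>0$. We also obtain $f(\theta_1)\ge e^{-\theta_1}f(0)$. With (20), this gives $e^{\pi-\chi}\cos\chi\ge1$, that is, $a\le a_*$.

*Proof of 2).* If the restricted value were zero, the limit above could be formed within the restricted class.

A linear limit would have its second component equal to zero everywhere. Monotonicity and the normalization would give $\varphi(u)=(u_1,0)^\top$. Then $b(\pi/4)<0$, a contradiction.

Subgradients of squared norms satisfy $\langle\varphi(u),v\rangle\le\sqrt{F(u)F(v)}$, and so does their limit. With $b\ge0$, this gives $f_h\ge f\cos h$. Iterating shows that $f$ is nondecreasing. It is periodic, so $f\equiv1$, which contradicts (20).

*Proof of 3).* The matrix $Y=\sum_iw_iY_i$ has nonnegative trace, and its determinant is $w_1^2+aw_1w_3+a^2w_2w_4\ge0$. So $\det(qI+Y)>0$ for every $q>0$.

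*Proof of 4).* The Gelfond–Schneider theorem [21] states that every value of $\alpha^\beta$ is transcendental if $\alpha\ne0,1$ and $\beta\notin\mathbb Q$ are algebraic. Suppose that $a_*$ is algebraic. Then so is $\alpha=e^{j(\pi-\chi_*)}$. But one value of $\alpha^{-j}$ is $e^{\pi-\chi_*}=\sqrt{1+a_*^2}$, which is algebraic. Hence $a_*$ is transcendental.

Let $\mathcal S_N$ be the set of $a>0$ for which all systems with at most $N$ buses are stable. Here stability means $\det T\ne0$, so $\mathcal S_N$ is defined by a first-order formula over the reals with rational coefficients. By the Tarski–Seidenberg theorem [22], it is a finite union of points and intervals whose finite endpoints are algebraic. It contains $a_*$ by 1), so it contains a neighborhood of $a_*$. Any $a>a_*$ in this neighborhood has the stated property. ∎

Multiplying (18) by a positive constant multiplies the CgSCR by the same constant. For $a>a_*$, devices that pass every one-bus test can therefore require an arbitrarily strong grid. For $a\le a_*$, the best linear multiplier can demand an arbitrarily large gSCR, although every network is stable.

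The proof of 4) also shows that no first-order polynomial criterion with rational coefficients decides whether $\mathrm{CgSCR}=0$. This includes every linear matrix inequality of fixed size whose data are polynomials, with rational coefficients, in the admittance entries.

## VI. Conclusions

For finitely many device types on inductive networks, the valid local strength ratings are characterized by passivity indices with a common homogeneous monotone multiplier. The index of [1] corresponds to the identity map. For open-loop stable devices, the characterization gives the worst-case critical gSCR and the condition on the GFM share exactly. A finite convex program tests a rating at one frequency up to a prescribed error.

The results do not cover lines with different $R/X$ ratios, or the dependence of the admittances on the power flow. The size bound for the convex test is not optimized. How much nonlinear multipliers gain on measured converter admittances remains to be determined.
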